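\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\phi}{\varphi}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LNS}{\mathit{LNS}}
\newcommand{\ANY}{\mathit{ANY}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Cmp}{\mathrm{Cmp}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\Ring}{\mathrm{Ring}}
\newcommand{\Full}{\mathrm{Full}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Some}{\mathrm{Some}}
\newcommand{\Tower}{\textsc{Tower}}

\title{The Logic of Protocol-Dependent Knowledge:\\ Axioms, Automata and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
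\maketitle

\begin{abstract}
Protocol-dependent knowledge is what an agent knows on the assumption that everybody follows a given protocol. It was introduced for strengthening dynamic gossip protocols, together with the problem of determining its logic, also without a global clock and outside gossip. We give a sound and complete proof system for the full language, with the Kleene star and with nested but not self-referential protocols, over any fixed finite-state system whose agents have perfect recall. Every formula can be translated into a finite automaton, so the logic is decidable. For dynamic gossip with at least three agents, validity is \Tower-complete, with or without a clock and with or without common knowledge of the initial graph. The lower bound uses no program modalities and only symmetric epistemic protocols. For three agents without a clock we also prove a converse of the translation: after three suitable opening calls, the definable sets of continuations are exactly the Boolean combinations of regular properties of what single agents observe.
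\end{abstract}

\section{Introduction}

In the \emph{gossip problem} each agent owns a secret, and the agents try to learn all secrets through telephone calls in which the two parties pool what they have. In \emph{dynamic} gossip they also pool telephone numbers, so that calls create new connections~\cite{dynamic}. A protocol tells each agent whom she may call. For example, ``Learn New Secrets'' ($\LNS$) allows a call whenever the caller lacks the secret of the callee.

An agent can infer more from her calls if she assumes that the others obey the protocol. Van Ditmarsch, Gattinger, Kuijer and Pardo~\cite{source} express this with an operator $K_x^P$, for knowledge of agent $x$ given protocol $P$. They use it to strengthen protocols: a call remains allowed only if the caller knows, given $P$, that $P$ can still succeed afterwards. Such a condition needs the Kleene star, and repeated strengthening nests protocols inside protocols. Their paper closes by asking for the logic of $K_x^P$, for its logic under fully distributed conditions without a clock, and for a generalization beyond gossip. Axiomatizations for restricted cases have since been found~\cite{dali,smit}. We address all three parts of the question for the full language.

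\bigskip

One might expect this logic to be simple. Secrets and numbers only accumulate, so the network changes a bounded number of times. With three agents, three calls can make everybody an expert, and then no atomic fact changes any more.

A small example shows why this expectation fails. Let $a,b,c$ know each other's numbers. The sequences $ab;bc;ac$ and $ab;bc;ca$ end in the same network, but only the second violates $\LNS$. After a violation the formula $K_a^{\LNS}\bot$ is true, and it remains true forever. A protocol can therefore record that something happened. Moreover, $a$ does not observe the calls between $b$ and $c$, so her knowledge quantifies over them. We will see that these two devices let three experts evaluate monadic second-order sentences.

\bigskip

Our contributions are the following.
\begin{itemize}
\item We axiomatize the full language over any fixed finite-state system with perfect recall, synchronous or not (Theorem~\ref{thm:complete}). As in~\cite{source}, a protocol may not refer to itself.
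\item We translate formulas into finite automata (Theorem~\ref{thm:automata}). In gossip it follows that program modalities can be eliminated, and that agents can run every epistemic protocol of the language with bounded memory.
\item For three agents without a clock, we determine exactly which sets of continuations of a fixed three-call opening are definable (Theorem~\ref{thm:regular}).
\item For three or more agents we prove that validity is \Tower-complete, and hence not elementary, both in the setting of~\cite{source} and under fully distributed conditions (Theorem~\ref{thm:tower}).
\end{itemize}

Section~\ref{sec:logic} gives the definitions and Section~\ref{sec:axioms} the proof system. Section~\ref{sec:express} studies what three agents can express, and Section~\ref{sec:lower} derives the lower bound. Section~\ref{sec:end} compares the results with earlier work.

\section{Epistemic Logic for Protocols}\label{sec:logic}

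\subsection{Systems, Gossip Graphs and Calls}

\begin{definition}[System]
A \emph{system} has finite sets of agents $A$, of atoms, and of events $E$. It has a set $Q$ of \emph{states}, which are valuations of the atoms, a set $Q_0\subseteq Q$ of \emph{initial} states, and a partial map $(q,e)\mapsto q^e\in Q\setminus Q_0$. Each agent $x$ has an equivalence relation $\approx_x$ on $Q_0$. Whenever $q^e$ is defined, she has an \emph{observation} $o_x(q,e)$, which is a symbol or the empty word $\epsilon$.
\end{definition}

A \emph{history} $(q,\sigma)$ consists of an initial state and a finite sequence of events executable from it. The \emph{view} of $x$ is the $\approx_x$-class of $q$ followed by the concatenation of her observations along $\sigma$. We write $h\sim_x h'$ if $x$ has the same view in $h$ and $h'$.

\begin{definition}[Gossip]
A \emph{gossip graph} on $A$ is a pair of reflexive relations $S\subseteq N$. The atoms $N_xy$ and $S_xy$ say that $x$ has the number, respectively the secret, of $y$. The graph is initial if $S$ is the identity. The events are the \emph{calls} $xy$ with $x\neq y$. The call $xy$ is executable if $N_xy$, and it leaves both parties with the numbers $N_x\cup N_y$ and the secrets $S_x\cup S_y$.

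A party to a call observes the call and her partner's previous numbers and secrets. Every other agent observes a fixed symbol if there is a \emph{clock}, and $\epsilon$ otherwise. If the graph is \emph{commonly known}, $\approx_x$ is equality. Otherwise it relates all initial graphs with the same $N_x$.
\end{definition}

This gives four \emph{gossip settings}. The setting of~\cite{source} has a clock and a commonly known graph. The \emph{fully distributed} setting has neither. The set $A$ is commonly known in all four.

\subsection{Language and Semantics}

\begin{definition}[Language]
Formulas and programs are given by
\[
\phi::=\top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid K_x^P\phi\mid[\pi]\phi,
\qquad
\pi::={?\phi}\mid e\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*,
\]
where $p$ is an atom and the \emph{protocol} $P=(P_e)_{e\in E}$ is a tuple of previously constructed formulas, its \emph{conditions}.
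\end{definition}

\begin{definition}[Semantics]
Formulas are evaluated at histories, and atoms in the last state. The program $e$ appends the event $e$ if it is executable. The Boolean connectives and the other program constructs have their usual meaning. A history is \emph{$P$-permitted} if each occurrence of an event $e$ in it follows a prefix satisfying $P_e$. Finally, $h\models K_x^P\phi$ iff either $h$ is not $P$-permitted, or $\phi$ holds at all $P$-permitted $h'\sim_xh$. A formula is \emph{valid} if it holds at all histories.
\end{definition}

In the setting of~\cite{source} this is the semantics given there. We write $\hat K_x^P$ and $\langle\pi\rangle$ for the duals. The protocol $\ANY$ has all conditions equal to $\top$, and $K_x$ abbreviates $K_x^{\ANY}$. The formula
\[
\ok(P):=\bigwedge_{x\in A}\hat K_x^P\top
\]
holds exactly at the $P$-permitted histories.

\subsection{Symmetric and Epistemic Protocols}

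In gossip, a permutation $J$ of the agents acts on histories, formulas and protocols by renaming, and $h\models\phi$ iff $J(h)\models J(\phi)$. A protocol is \emph{symmetric} if always $J(P_{xy})=P_{J(x)J(y)}$, disregarding order in conjunctions, disjunctions and choices. It is \emph{epistemic} if each $P_{xy}\to K_x^PP_{xy}$ is valid. This holds in particular when $P_{xy}$ depends only on the view of $x$.

Both properties are required in~\cite{source}. We call a formula \emph{proper} if all protocols occurring in it, at any depth, have them. Our upper bounds hold for all formulas, and our lower bounds use proper ones.

A protocol \emph{terminates} on $G$ if it permits no infinite call sequence from $G$. It is \emph{weakly} (\emph{strongly}) \emph{successful} on $G$ if some (every) finite permitted sequence without a permitted extension makes all agents experts, that is, gives them all secrets.

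\section{A Complete Proof System}\label{sec:axioms}

\subsection{Axioms}

Fix a system. Let $\chi_q$ be the conjunction of literals describing the state $q$. Given $x$ and $P$, and an observation $o$ (possibly $\epsilon$), put
\[
\pi_o:=\bigcup\{\,?(\chi_q\wedge P_e);e\ \mid\ q^e\text{ is defined and }o_x(q,e)=o\,\},
\]
where an empty union is $?\bot$. This program performs one permitted event that looks like $o$ to $x$.

\begin{definition}[Proof System]
We take the usual axioms and rules of propositional dynamic logic~\cite{hkt}, distribution and necessitation for each $K_x^P$, and these axioms:
\[
\begin{array}{lll}
\text{(S)}&\bigvee_{q\in Q}\chi_q\\
\text{(E1)}&\langle e\rangle\phi\to[e]\phi\\
\text{(E2)}&\chi_q\to[e]\bot&q^e\text{ undefined}\\
\text{(E3)}&\chi_q\to\langle e\rangle\chi_{q^e}&q^e\text{ defined}\\
\text{(R1)}&\chi_q\to\big([e]K_x^P\phi\leftrightarrow(P_e\to K_x^P\phi)\big)&o_x(q,e)=\epsilon\\
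\text{(R2)}&\chi_q\to\big([e]K_x^P\phi\leftrightarrow(P_e\to K_x^P[\pi_o;\pi_\epsilon^*]\phi)\big)&o_x(q,e)=o\neq\epsilon\\
\text{(I1)}&\chi_q\to\hat K_x^P\chi_r&q,r\in Q_0,\ q\approx_xr\\
\text{(I2)}&\chi_q\to\big(K_x^P\phi\leftrightarrow\bigwedge_{r\approx_xq}K_x^P(\chi_r\to[\pi_\epsilon^*]\phi)\big)&q\in Q_0
\end{array}
\]
There is one more rule, (H): from $\chi_q\to\phi$ for all $q\in Q_0$ and $\phi\to[e]\phi$ for all $e\in E$, infer $\phi$.
\end{definition}

\begin{proposition}
The proof system is sound.
\end{proposition}
\begin{proof}
(S) and (E1)--(E3) describe the transitions, and (H) is induction on histories.

The history $h;e$ is permitted iff $h$ is permitted and satisfies $P_e$. If $x$ observes nothing in $e$, her view does not change, which gives (R1). The permitted histories with view $vo$ arise from those with view $v$ by one permitted event observed as $o$, followed by any number of permitted unobserved events. This gives (R2).

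For $r\in Q_0$ the formula $\chi_r$ holds only at $(r,\epsilon)$, which is permitted by every protocol. The permitted histories with the view of $(q,\epsilon)$ are those reached by $\pi_\epsilon^*$ from some $(r,\epsilon)$ with $r\approx_xq$. This gives (I1) and (I2).
\end{proof}

\subsection{Finite Bases}

Axiom (R2) makes formulas longer and introduces a star, so we cannot simply rewrite with it. Instead we show that it never leads out of a suitable finite Boolean algebra. Write $\B(\Phi)$ for the set of formulas provably equivalent to Boolean combinations of members of $\Phi$. A \emph{type} over $\Phi$ is a conjunction that contains, for each member of $\Phi$, either that member or its negation.

\begin{definition}[Basis]
A \emph{basis} is a finite set $\Phi$ of formulas that contains the atoms, such that for every $\psi\in\Phi$:
\begin{itemize}
\item[(B1)] $[e]\psi\in\B(\Phi)$ for every event $e$;
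\item[(B2)] for every $q\in Q_0$, either $\vdash\chi_q\to\psi$ or $\vdash\chi_q\to\neg\psi$.
\end{itemize}
\end{definition}

Property (B2) extends to all of $\B(\Phi)$. By (S) and (E1)--(E3), the formulas $[e]\bot$ and $[e]p$ are provably equivalent to disjunctions of formulas $\chi_q$. Hence the atoms form a basis.

\begin{lemma}\label{lem:programs}
Let $\Phi$ be a basis. If $\psi$ and all tests of $\pi$ are in $\B(\Phi)$, then so is $[\pi]\psi$.
\end{lemma}
\begin{proof}
We use induction on $\pi$, for all $\psi$ at once. For an event we use (B1), distribution over conjunction, and $\vdash[e]\neg\psi\leftrightarrow([e]\bot\vee\neg[e]\psi)$. Tests, sequences and choices are handled by their axioms.

For $\pi^*$ put $\psi_0:=\psi$ and $\psi_{i+1}:=\psi_i\wedge[\pi]\psi_i$. By the induction hypothesis these formulas are represented by a decreasing sequence of sets of types. So $\vdash\psi_i\to[\pi]\psi_i$ for some $i\le2^{|\Phi|}$. The induction axiom of dynamic logic gives $\vdash\psi_i\to[\pi^*]\psi$, and unfolding the star gives the converse.
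\end{proof}

\begin{lemma}\label{lem:knowledge}
Let $\Phi$ be a basis with all conditions of $P$ in $\B(\Phi)$. Then
\[
\Phi':=\Phi\cup\{K_x^P\neg\alpha\mid\alpha\text{ a type over }\Phi\}
\]
is a basis, and $K_x^P\psi\in\B(\Phi')$ for all $\psi\in\B(\Phi)$.
\end{lemma}
\begin{proof}
Let $\psi\in\B(\Phi)$. It is provably equivalent to a conjunction of negated types, and $K_x^P$ distributes over conjunction. This gives the last claim. It remains to verify (B1) and (B2) for $K_x^P\psi$.

By (S), (E2), (R1) and (R2), the formula $[e]K_x^P\psi$ is provably equivalent to
\[
\bigwedge_{q^e\text{ defined}}\big((\chi_q\wedge P_e)\to K_x^P\psi_q\big),
\]
where each $\psi_q$ is $\psi$ or has the form $[\pi_o;\pi_\epsilon^*]\psi$. Lemma~\ref{lem:programs} puts $\psi_q$ in the \emph{old} set $\B(\Phi)$. So the conjunction is in $\B(\Phi')$, which proves (B1).

For (B2), fix $q\in Q_0$ and let $\xi:=[\pi_\epsilon^*]\psi\in\B(\Phi)$. If $\vdash\chi_r\to\xi$ for all $r\approx_xq$, then necessitation and (I2) give $\vdash\chi_q\to K_x^P\psi$. Otherwise $\vdash\chi_r\to\neg\xi$ for some such $r$. Then (I1) gives $\vdash\chi_q\to\hat K_x^P(\chi_r\wedge\neg\xi)$, and (I2) gives $\vdash\chi_q\to\neg K_x^P\psi$.
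\end{proof}

\subsection{Completeness and Decidability}

Given $\phi$, we process its subformulas, including tests and protocol conditions, from the inside out. Starting from the atoms, the two lemmas produce a basis $\Phi$ with $\phi\in\B(\Phi)$. By (B2), each $q\in Q_0$ has a type $\alpha_q$ over $\Phi$. By (B1) and (E1), each type $\alpha$ has a successor type $\alpha^e$ for each event $e$. These satisfy
\begin{equation}\label{eq:types}
\vdash\chi_q\to\alpha_q\qquad\text{and}\qquad\vdash\alpha\to[e]\alpha^e.
\end{equation}
Explicitly, $\alpha^e$ contains $\psi\in\Phi$ positively iff $\alpha$ makes the Boolean combination representing $[e]\psi$ true.

\begin{theorem}\label{thm:complete}
Over every system, a formula is valid iff it is provable. A valid formula has a proof that uses only the protocols occurring in it. In particular, completeness also holds within the proper formulas of each gossip setting.
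\end{theorem}
\begin{proof}
Let $\delta$ be the disjunction of the types that hold at some history. By~\eqref{eq:types} and soundness, $\vdash\chi_q\to\delta$ for $q\in Q_0$. Suppose $\alpha$ holds at $h$. If $e$ is not executable there, then $\vdash\alpha\to[e]\bot$ by (E2). Otherwise $\alpha^e$ holds at $h;e$ and is a disjunct of $\delta$. Thus $\vdash\delta\to[e]\delta$, and (H) gives $\vdash\delta$.

If $\phi$ is valid, every disjunct of $\delta$ makes the Boolean combination representing $\phi$ true. Hence $\vdash\phi$. No step introduced a new protocol.
\end{proof}

The class \Tower\ consists of the problems decidable in time bounded by a tower of twos whose height is an elementary function of the input size. Hardness is with respect to elementary reductions~\cite{schmitz}.

\begin{theorem}\label{thm:automata}
From a system and a formula one can compute a finite automaton that accepts exactly the histories satisfying the formula. Validity and model checking are in \Tower. So are termination, weak success and strong success of a gossip protocol on a given graph.
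\end{theorem}
\begin{proof}
The automaton moves to $\alpha_q$ on reading $q$, and from $\alpha$ to $\alpha^e$ on reading an executable event $e$. By~\eqref{eq:types} it computes the type of the history, which determines the truth of the formula. Both lemmas compute the required Boolean combinations and initial truth values in time elementary in the sizes of the basis, the system and the formula. Each knowledge operator increases the size of the basis from $s$ to at most $s+2^s$. The total time is therefore a tower of height linear in the input size.

The listed problems are questions about reachability and cycles in such automata. For a protocol $P$, use the automaton for $\ok(P)$.
\end{proof}

\begin{corollary}\label{cor:local}
In each gossip setting:
\begin{enumerate}
\item Every proper formula is equivalent to a proper formula without programs.
\item Every proper formula is equivalent to a Boolean combination of formulas $K_x\psi$.
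\item If $P$ is epistemic, a finite automaton reading the view of $x$ decides $P_{xy}$ on all $P$-permitted histories.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) A member of our basis is an atom or a formula $K_x^P\neg\alpha$, where $\alpha$ and the conditions of $P$ are equivalent to Boolean combinations of earlier members. Replace these inductively by equivalent formulas without programs. The new protocol $P'$ is still epistemic. To make it symmetric, use the equivalent conditions $\bigwedge_JJ(P'_{J^{-1}(x)J^{-1}(y)})$.

(2) It suffices to treat members of the basis. The atoms $N_xy$ and $S_xy$ are equivalent to $K_xN_xy$ and $K_xS_xy$, and $K_x^P\psi$ is equivalent to $\ok(P)\to K_x(\ok(P)\to\psi)$. We claim that $\ok(P)$ is equivalent to $\bigwedge_x\hat K_x\ok(P)$. For the nontrivial direction, suppose the conjunction holds and $xy$ is the first forbidden call, made after the prefix $g$. Some permitted history with the same view of $x$ has a prefix $g';xy$ with $g'\sim_xg$. Both $g$ and $g'$ are permitted, and $g'\models P_{xy}$. As $P$ is epistemic, $g\models P_{xy}$, a contradiction.

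(3) The views of $x$ in histories satisfying $\ok(P)\wedge P_{xy}$ are the image of a regular set under a finite transducer, so they form a regular set. As $P$ is epistemic, a permitted history has such a view iff it satisfies $P_{xy}$.
\end{proof}

For instance, the look-ahead strengthenings of~\cite{source} and their finite iterations can be written without looking ahead, and can be run with bounded memory, even when the original protocol allows infinite executions.

\section{What Three Agents Can Express}\label{sec:express}

Fix a gossip setting with at least three agents. Choose $T=\{a,b,c\}\subseteq A$, and let $C$ be the set of the six calls within $T$. From now on $x,y,z$ denote the members of $T$ in any order. A formula is \emph{admissible} if it is proper, contains no programs, and is invariant under all permutations that fix $a$, $b$ and $c$.

\subsection{Remembering Roles}

A symmetric protocol cannot name $a$, $b$ and $c$, and once they share their secrets the graph no longer tells them apart. We will distinguish them by what they do not know: $c$ never learns who made the first call, and $a$ never learns who made the second.

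Call an agent \emph{fresh} if she has only her own secret. Define three protocols by what they forbid, counting an agent's own number among her numbers:
\begin{itemize}
\item $P^1$ forbids calls by fresh agents with exactly three numbers.
\item $P^2$ forbids calls by agents with exactly two secrets.
\item $P^0$ forbids calls by fresh agents with exactly two numbers. It also forbids an agent with exactly two secrets to call someone whose secret she has.
\end{itemize}
All three are symmetric and epistemic. Both parties to a call can tell whether it violates them.

Let $\theta$ say that agents in $T$ have only numbers in $T$, and that all other agents have only their own number. Its truth value is constant along every history, and it implies that all calls are in $C$. Put
\[
\gamma:=\theta\wedge S_ca\wedge S_cb\wedge\ok(P^0)\wedge\hat K_c(\theta\wedge\ok(P^1))\wedge\hat K_a(\theta\wedge\ok(P^2)).
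\]
Let $G_0$ be the initial graph whose only edges between distinct agents are $N_ab$, $N_ac$, $N_ba$ and $N_cb$.

\begin{lemma}\label{lem:roles}
The history $(G_0,ab;bc;ca)$ satisfies $\gamma$. If $h\models\gamma$, then:
\begin{enumerate}
\item The first call of $h$ is $ab$ or $ba$, and the second is $bc$. If $a$ takes part in a further call, she is the callee in the first such call.
\item Every prefix of $h$ with at least two calls satisfies $\gamma$.
\item If the third call is $ca$, then $\gamma$ stays true when the calls after it are replaced by any word in $C^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, the witness for $c$ is $(G_0,ba;bc;ca)$ and the witness for $a$ is $(G_0,ab;cb;ca)$.

(1) By $\theta$ and $\ok(P^0)$, every call by a fresh agent violates $P^1$. So $c$ takes part in no such call, and the first call is between $a$ and $b$. Since $S_ca$ holds, there is a second call. By $\ok(P^0)$ it involves $c$, who must be the callee. Agent $a$ never calls while she has exactly two secrets, as she would then know that $P^2$ was violated. This gives the remaining claims.

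(2) The formulas $\theta$ and $\ok(P^i)$ pass to prefixes. If $h'\sim_xh$, then every prefix of $h$ has the same view of $x$ as some prefix of $h'$.

(3) By (2) the three-call prefix satisfies $\gamma$. In both of its witnesses all members of $T$ have all three secrets. Agent $c$ has seen this directly. Agent $a$ has seen that $c$ had her secret before they first talked, so $c$ got it in a call with $b$. We can therefore append any word in $C^*$ to the prefix and to both witnesses. The appended calls violate no $P^i$ and give the same observations.
\end{proof}

\begin{lemma}\label{lem:once}
For each admissible $\psi$ and $xy\in C$ there is an admissible formula $O_{xy}\psi$ with this property. It holds at a history satisfying $\gamma$ iff, after the first two calls, some call $xy$ was made at a moment when $\hat K_x(\gamma\wedge\psi)$ held.
\end{lemma}
\begin{proof}
Let $\lambda:=S_xy\wedge S_xz\wedge\hat K_x(\gamma\wedge\psi)$. For distinct $u,v\in A$ define
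\[
P_{uv}:=\neg\bigvee\{J(\lambda)\mid J(x)=u,\ J(y)=v\},
\]
and let $O_{xy}\psi:=\neg\ok(P)$. The protocol $P$ is symmetric, and $P_{uv}$ depends only on the view of $u$.

Consider a history satisfying $\gamma$. Its first two calls are permitted, because their callers have fewer than three secrets. Any later call $uv$ is made by an agent with three secrets, after a prefix $g\models\gamma$.

The view of such an agent determines the triple $(a,b,c)$, by Lemma~\ref{lem:roles}(1). Her secrets give the set $T$. She is $c$ iff her first partner was not fresh. Otherwise she is $b$ if she was the caller in her second call, and $a$ if she was the callee. Her first partner is $a$ if she is $b$, and is $b$ otherwise.

If $g\models J(\lambda)$ with $J(x)=u$, then the view of $u$ also occurs in a history satisfying $J(\gamma)$. There the same rule yields $(J(a),J(b),J(c))$. So $J$ fixes $T$ pointwise. Hence the call $uv$ is forbidden iff $uv=xy$ and $g\models\lambda$.
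\end{proof}

We next fix the third call. Given $\gamma$, the formula $\nu:=\bigwedge_{xy\in C}\neg O_{xy}\top$ says that exactly two calls were made. Put
\[
\eta:=\gamma\wedge O_{ca}\nu\wedge\hat K_c(\gamma\wedge\neg O_{ba}\top).
\]

\begin{lemma}\label{lem:eta}
A history satisfies $\eta$ iff it satisfies $\gamma$ and its third call is $ca$.
\end{lemma}
\begin{proof}
Assume $\eta$. With a clock, $O_{ca}\nu$ already says that the third call is $ca$. Without a clock, it says that $ca$ is the second call in which $c$ takes part. If this is not the third call overall, then $b$ has called $a$ in between, and $c$ sees that $a$ already has three secrets. Then $O_{ba}\top$ holds in every $\gamma$-history with her view, contradicting the last conjunct.

Conversely, a third call $ca$ gives $O_{ca}\nu$. For the last conjunct, replace every later $ba$ by $ab$ and apply Lemma~\ref{lem:roles}(3).
\end{proof}

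A history satisfying $\eta$ thus consists of a \emph{head}, its initial graph and first three calls, and a \emph{tail} in $C^*$. Any head can be combined with any tail.

The \emph{$x$-projection} of a word is obtained by deleting the calls that do not involve $x$. Without a clock, let $w\equiv_xw'$ mean that the words have the same $x$-projection. With a clock, let it mean that they differ only in the directions of calls not involving $x$. Two $\eta$-histories with the same view of $x$ have $\equiv_x$-equivalent tails, and the converse holds if their heads are equal. For $L\subseteq C^*$ let $\Diamond_xL$ be the closure of $L$ under $\equiv_x$.

Call $L$ \emph{definable} if some admissible formula holds at exactly those $\eta$-histories whose tail is in $L$.

\begin{proposition}\label{prop:closure}
The definable sets include $C^*$ and are closed under Boolean operations, under $L\mapsto\Diamond_xL$, and under $L\mapsto(\Diamond_xL)\cdot xy\cdot C^*$. For fixed $A$, an expression built with $s$ such operations yields a formula of size $2^{O(s)}$.
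\end{proposition}
\begin{proof}
If $\phi$ defines $L$, take $\hat K_x(\eta\wedge\phi)$ and $O_{xy}(\eta\wedge\phi)$. The third call of the head does not make the latter true, since before that call $c$ does not consider $\eta$ possible. Each operation increases the size by at most a constant factor.
\end{proof}

From here on we only need to reason about words.

\subsection{Counting Calls}

Let $\Sub(u)$ be the set of words that contain $u$ as a not necessarily contiguous subsequence. If $x$ takes part in every call of $u$, then $\Sub(u;xy)=(\Diamond_x\Sub(u))\cdot xy\cdot C^*$. So $\Sub(u)$ is definable whenever the caller of each call in $u$ takes part in all earlier calls of $u$. All instances below have this form.

These sets only record that something has happened. We also need to describe the most recent calls. To do so, we use calls that an agent does not observe to mark a position in the word.

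\begin{lemma}\label{lem:compare}
Assume there is no clock. Let $e\neq f$ be calls involving $x$, and let $i\ge1$ and $j\ge0$. The set $\Cmp(e,i,f,j)$ of words having a suffix with at least $i$ calls $e$ and at most $j$ calls $f$ is definable, by an expression of size $O(i+j)$. For every $u$, the set of words whose $x$-projection ends with $u$ is definable.
\end{lemma}
\begin{proof}
We begin with two incoming calls:
\begin{equation}\label{eq:incoming}
\Cmp(yx,i,zx,0)=\Diamond_x\big(\Sub(yz;(yx)^i)\setminus\Sub(yz;zx)\big).
\end{equation}
In a word of the inner set, the suffix after the first $yz$ is as required, and the left side is closed under $\equiv_x$. Conversely, delete all calls between $y$ and $z$, and insert $yz$ before the given suffix.

In general, since $e\neq f$, we can name $y$ and $z$ so that $e\neq xz$ and $f\neq xy$. Let
\[
M:=\Sub(yz;zy)\setminus\big(\Sub(yz;yz)\cup\Sub(zy;zy)\big).
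\]
Its words have exactly two calls between $y$ and $z$, first $yz$ and then $zy$. Define
\[
U:=\begin{cases}\Cmp(xy,i,zy,0)&\text{if }e=xy,\\ \Sub(zy;e^i)&\text{otherwise,}\end{cases}
\]
\[
U':=\begin{cases}\Cmp(xz,j+1,yz,0)&\text{if }f=xz,\\ \Sub(yz;f^{j+1})&\text{otherwise.}\end{cases}
\]
The two instances of $\Cmp$ are covered by~\eqref{eq:incoming}, for $y$ and for $z$. Within $M$, the set $U$ says that at least $i$ calls $e$ follow $zy$, and $U'$ says that more than $j$ calls $f$ follow $yz$. Hence $\Cmp(e,i,f,j)=\Diamond_x((M\cap U)\setminus U')$, where for the inclusion from left to right we now insert $yz;zy$.

Boolean combinations of these sets express that the $i$-th last $e$ exists and is followed by exactly $j$ calls $f$. Stating this for every position of $u$, and every other call $f$ involving $x$, says that the $x$-projection ends with $u$.
\end{proof}

Consider the part of a word after its last call between $x$ and $z$, or the whole word if there is no such call. Let $\out_{xy}$ be the number of calls $xy$ in this part, and $\run_{xy}$ the number of calls $xy$ or $yx$. Both numbers are determined by the $x$-projection. Square brackets denote the set of words satisfying a condition.

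\begin{lemma}\label{lem:count}
In all four settings, $[\out_{xy}\ge i]$ and $[\run_{xy}\ge i]$ are definable by expressions of size polynomial in $i$.
\end{lemma}
\begin{proof}
Let $i\ge1$. Without a clock, the part in question has at least $i$ calls $e\in\{xy,yx\}$ iff the word is in $\Cmp(e,i,xz,0)\cap\Cmp(e,i,zx,0)$. Both claims follow by Boolean operations.

With a clock, on words without calls between $x$ and $z$ the set $[\out_{xy}\ge i]$ agrees with $\Sub((xy)^i)$. Its other members form the set
\[
\Diamond_y\Big(\Sub(zx;(xy)^i)\setminus\big(\Sub(zx;zx)\cup\Sub(zx;xz)\big)\Big).
\]
Indeed, in the inner set the unique $zx$ is the last call between $x$ and $z$, and this can always be arranged by changing directions that $y$ does not see. Finally, $[\run_{xy}\ge i]=\Diamond_z[\out_{xy}\ge i]$.
\end{proof}

\subsection{Regular Sets without a Clock}

We can now show that, without a clock, Theorem~\ref{thm:automata} and Corollary~\ref{cor:local}(2) are the only restrictions on sets of tails.

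\begin{theorem}\label{thm:regular}
Let $A=\{a,b,c\}$ and assume there is no clock. For $L\subseteq C^*$ the following are equivalent:
\begin{enumerate}
\item $L=\{w\mid(G_0,ab;bc;ca;w)\models\phi\}$ for some proper formula $\phi$.
\item $L$ is a Boolean combination of regular sets, each closed under one of $\equiv_a$, $\equiv_b$, $\equiv_c$.
\end{enumerate}
\end{theorem}
\begin{proof}
The two results just mentioned show that (1) implies (2). Conversely, let $L$ be regular and closed under $\equiv_x$. We show that it is definable by letting $y$ and $z$ spell out the run of an automaton.

Take a deterministic automaton for the $x$-projections of the words in $L$. Number from $1$ to $r$ the pairs $(p,e)$ where $p$ is a state and $e$ is a call involving $x$ or the symbol $\mathrm{stop}$. The \emph{code} of the $i$-th pair is $\langle p,e\rangle:=(yz)^i;zy$. An accepted word $e_1\dots e_t$ with run $p_0,\dots,p_t$ has the \emph{transcript}
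\[
\langle p_0,e_1\rangle;e_1;\langle p_1,e_2\rangle;e_2;\ \dots\ ;e_t;\langle p_t,\mathrm{stop}\rangle .
\]
Let $W$ be the set of transcripts, so that $L=\Diamond_xW$. We have $W=\Diamond_yW\cap\Diamond_zW$. Indeed, the calls between $y$ and $z$ determine the transcript, and every other call is seen by one of these two agents in its proper place. It remains to define $\Diamond_yW$ and $\Diamond_zW$.

Let $V$ be the set of $y$-projections of transcripts. Put $k:=4(r+2)$, and let $\last(v)$ be the last $k$ calls of $v$, or all of $v$ if it is shorter. We claim that $v\in V$ iff
\begin{itemize}
\item[(a)] $\last(v)=\last(v')$ for some $v'\in V$, and
\item[(b)] for each prefix $u$ of $v$ that is followed by $yz$, we have $\last(u)=\last(u')$ for some prefix $u'$ of a member of $V$.
\end{itemize}
Necessity is clear. Assume (b), let $u$ be a prefix of $v$, and let $u'$ be a prefix of a member of $V$ with $\last(u)=\last(u')$. We show by induction on $|u|$ that $u$ and $u'$ have the same completions to members of $V$. With (a), this proves the claim.

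If $|u|<k$, then $u=u'$. Otherwise their common suffix contains a call $zy$ followed by at least two complete codes. So we can write $u=u_0s_1s_2$ and $u'=u_0's_1s_2$, where $s_1$ contains a call $zy$ and a complete code after it, and $s_2$ begins with $yz$. By (b) and the induction hypothesis, $u_0s_1$ is a prefix of a member of $V$. The completions of such a prefix depend only on its last complete code and the calls after it. These are the same in $u_0s_1$ and $u_0's_1$, which finishes the induction.

Each condition on the value of $\last$ for the $y$-projection is definable by Lemma~\ref{lem:compare}, and is closed under $\equiv_y$. This covers (a). The failure of (b) is then an instance of the last operation of Proposition~\ref{prop:closure}. So $\Diamond_yW$ is definable. For $z$ the argument is the same, with $zy$ in place of $yz$ in (b) and at the start of $s_2$.
\end{proof}

\section{A Non-Elementary Lower Bound}\label{sec:lower}

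Equivalence of star-free expressions is \Tower-complete (\cite{sm}; see \cite[Section~3.1]{schmitz}). Such expressions translate directly into first-order sentences about words, and the letter predicates can be quantified existentially. Hence it is \Tower-hard to decide whether a monadic second-order sentence holds in some nonempty finite linear order.

We may assume that only set variables occur, with atoms $X\subseteq Y$ and $X<Y$. The latter means that some member of $X$ precedes some member of $Y$. Individual variables are simulated by singletons, which are the nonempty sets $X$ with $\neg(X<X)$.

\begin{theorem}\label{thm:tower}
In each of the four gossip settings and for each fixed number of at least three agents, validity is \Tower-complete. It is \Tower-hard already for proper formulas without programs.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:automata}. For the lower bound, take a sentence $\zeta$ with variables $X_1,\dots,X_k$, and put $m:=2^k-1$. We construct a definable set that is nonempty iff $\zeta$ has a model.

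\emph{Rounds.} Order the agents cyclically as $a,b,c$, and write $x^+$ and $x^-$ for the successor and predecessor of $x$. An \emph{$x$-block} consists of $m+2$ calls between $x$ and $x^+$, of which $x$ makes the first and the last. If $x$ makes $d+2$ of them, the \emph{digit} of the block is $d\in\{0,\dots,m\}$. A \emph{round} is an $a$-block, a $b$-block and a $c$-block, in this order. Let $\Full$ be the set of nonempty sequences of rounds, and $\Ring$ the set of their prefixes.

For $w\in\Ring$, we have $w;xy\in\Ring$ iff $w\in R_{xy}$, where
\[
R_{xx^-}:=[1\le\run_{xx^-}\le m],\qquad
R_{xx^+}:=[1\le\run_{xx^+}\le m+1]\cup[\run_{xx^-}=m+2],
\]
except that $R_{ab}$ also contains $[\run_{ab}=\run_{ac}=0]$. Each $R_{xy}$ is closed under $\equiv_x$. By induction on words,
\[
\Ring=C^*\setminus\bigcup_{xy\in C}(C^*\setminus R_{xy})\cdot xy\cdot C^* .
\]
So $\Ring$ is definable, and so is $\Full=\Ring\cap[\run_{ac}=m+2]$.

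\emph{Two assignments.} Let $w\in\Full$ have $t$ rounds. Reading digits as vectors of $k$ bits, its $a$-blocks give an assignment $w_a$ of subsets of $\{1,\dots,t\}$ to the variables. Its $b$-blocks give a second assignment $w_b$. Agent $a$ sees every block except the $b$-blocks. So, within $\Full$, the relation $\equiv_a$ preserves $t$ and $w_a$ and allows any $w_b$. Likewise, $\equiv_c$ preserves $t$ and $w_b$ and allows any $w_a$.

\emph{Comparing them.} Agent $b$ sees both assignments. For a set $F$ of pairs of digits let
\[
\Near(F):=\Ring\cap[\run_{bc}=m+1]\cap\bigcup_{(d,d')\in F}\big([\out_{ab}=d+2]\cap[\out_{bc}=d'+1]\big).
\]
These words end one call before the end of a $b$-block, in a round whose first two digits form a pair in $F$. Put
\begin{align*}
\Some(F)&:=\Ring\cap\big(\Near(F)\cdot bc\cdot C^*\big),\\
\Some(F,F')&:=\Ring\cap\big((\Some(F)\cap\Near(F'))\cdot bc\cdot C^*\big).
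\end{align*}
In both cases the set $L$ in front of $bc$ satisfies $\Ring\cap\Diamond_bL=L$. Since $\Ring$ is closed under prefixes, we may replace $L$ by $\Diamond_bL$, so both sets are definable. On $\Full$, the first says that some round has its pair in $F$. The second says that such a round precedes a round with its pair in $F'$.

\emph{Translation.} For each subformula $\psi$ of $\zeta$ and $x\in\{a,b\}$, we define a set $L_x(\psi)$ that contains a word $w\in\Full$ iff $w_x$ satisfies $\psi$. Let $F^x_i$ be the set of pairs whose $x$-digit has bit $i$ set. Let $D_i$ be the set of pairs whose digits differ in some bit other than bit $i$. Boolean connectives are translated by Boolean operations, and
\begin{align*}
L_x(X_i\subseteq X_j)&:=C^*\setminus\Some(F^x_i\setminus F^x_j),\\
L_x(X_i<X_j)&:=\Some(F^x_i,F^x_j),\\
L_a(\exists X_i\,\psi)&:=\Diamond_a\big((\Full\cap L_b(\psi))\setminus\Some(D_i)\big),\\
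L_b(\exists X_i\,\psi)&:=\Diamond_c\big((\Full\cap L_a(\psi))\setminus\Some(D_i)\big).
\end{align*}
Correctness follows by induction. In the last two lines the given assignment is kept, while the other one ranges over all assignments that agree with it outside $X_i$.

Let $\phi$ define $\Full\cap L_a(\zeta)$. If $\zeta$ has a model, then $\eta\wedge\phi$ holds at some history with head $(G_0,ab;bc;ca)$. Otherwise $\neg(\eta\wedge\phi)$ is valid. Our expression has size polynomial in $m$ and $|\zeta|$, so $\phi$ can be computed in doubly exponential time by Proposition~\ref{prop:closure}. As \Tower\ is closed under complement, the theorem follows.
\end{proof}

\begin{corollary}
In each gossip setting with three agents, termination, weak success and strong success on a given graph are \Tower-complete for symmetric epistemic protocols, whose conditions may contain programs.
\end{corollary}
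\begin{proof}
With $\phi$ as above, let $\xi:=\langle(\bigcup_{e\in C}e)^*\rangle\bigvee_JJ(\eta\wedge\phi)$ and $P_{xy}:=\hat K_x\xi\vee S_xy\vee S_xz$. If $\zeta$ has no model, $P$ permits no first call on $G_0$. Otherwise it permits every first call, and that call can be repeated forever. This settles termination.

For success use the conditions $P_{xy}\wedge\neg S_xy$. If $\zeta$ has no model, again nobody calls. Otherwise a first call is made, and agents who are no longer fresh follow $\LNS$. All executions are finite. Since $G_0$ is strongly connected, a non-expert always has the number of somebody whose secret she lacks. So at the end every agent who is not fresh is an expert, and hence nobody is fresh.
\end{proof}

\section{Conclusions, Comparison, and Further Research}\label{sec:end}

\paragraph*{Conclusions}
Over a finite-state system, nested protocols and iteration stay within the power of finite automata, and one proof system covers the synchronous and the asynchronous case. The tower of exponentials in the decision procedure cannot be avoided. This is so for three agents who have nothing left to tell each other, and it remains so under the requirements that protocols be symmetric and epistemic.

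\paragraph*{Comparison}
The language, its synchronous semantics and the problem come from~\cite{source}, which also notes that a violation makes $K_x^P\bot$ true. Commonly known protocols without a clock are studied in~\cite{super}.

The closest results are those of Smit~\cite{smit} and of van Ditmarsch, Gattinger and Smit~\cite{dali}. They show that protocol-dependent knowledge is more expressive than standard knowledge, and they give complete and decidable axiomatizations. The idea of counting calls through nested protocol violations is theirs. As far as we know, their results concern synchronous calls on a fixed network and languages without iteration, and come without matching complexity bounds.

For standard knowledge, van Ditmarsch, van der Hoek and Kuijer~\cite{logic} axiomatize and decide many variants of gossip. When knowledge operators are not nested, Apt and Wojtczak~\cite{aw} decide partial correctness and termination, and these problems lie in $\mathrm{coNP}^{\mathrm{NP}}$~\cite{akw}.

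Section~\ref{sec:axioms} combines known ideas. Axioms (R1) and (R2) adapt the action--knowledge law of dynamic epistemic logic~\cite{bms}, and bases play the role of Brzozowski's finite sets of derivatives~\cite{brz}. Applying a subset construction for each knowledge operator is the established way to decide temporal logics of perfect recall~\cite{ms,bmp}, and those methods could also be adapted to obtain Theorem~\ref{thm:automata}. Our addition is to carry out the construction inside a proof system. Non-elementary lower bounds are known in that literature too, for systems designed for the reduction. Here the system is gossip itself, and the formulas have to supply the memory, the synchronization and the roles of the agents.

\paragraph*{Further Research}
Theorem~\ref{thm:regular} concerns three agents, no clock and one opening. We have no exact description of the definable sets on arbitrary histories, or with a clock. Our upper bound also uses that the set of agents is fixed and commonly known. We leave open what happens when agents do not know how many others there are.

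\end{document}
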